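\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,times}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\R{\mathbb R}
\def\E{\mathbb E}
\def\Pr{\mathbb P}
\def\cK{\mathcal K}
\def\cT{\mathcal T}
\def\cD{\mathcal D}
\def\tr{\operatorname{tr}}
\def\diag{\operatorname{diag}}
\def\Cov{\operatorname{Cov}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Worst-case capacity of the spherical perceptron\\ at small negative thresholds}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\centerline{{\bf Abstract}} \vspace*{0.1in}

The storage capacity of the spherical perceptron is usually studied for random patterns. When the threshold $\kappa$ is negative, one can also ask how many patterns can be stored whatever their correlations are. We answer this question for patterns of norm $\sqrt n$ in $\R^n$ and all $\kappa\in[-\kappa_0,0)$, where $\kappa_0>0$ is a small absolute constant. In every dimension the answer is $\lfloor\alpha_*(\kappa)n\rfloor$, where
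$$\alpha_*(\kappa)=1+\frac{2p+1-\kappa^{-2}}{p(p+1)},\qquad p=\lfloor\kappa^{-2}\rfloor .$$
The capacity therefore has infinitely many corners, which accumulate at $\kappa=0$. In geometric terms, we prove that for $k\le\kappa_0^2n$ the unique optimal covering of $S^{n-1}$ by $n+k$ equal caps is given by $k$ mutually orthogonal regular simplices of almost equal dimensions. This is the conjecture of B\"or\"oczky and Wintsche for $k$ up to a constant fraction of the dimension. For all $-1<\kappa<0$ we show that the capacity lies between $1+\kappa^2$ and $\alpha_*(\kappa)$.

\vspace*{0.15in} \noindent {\bf Index Terms: Negative spherical perceptron; storage capacity; sphere covering; completely positive matrices}.

\section{Introduction}

A spherical perceptron with threshold $\kappa$ stores the patterns $H_1,\dots,H_m\in\R^n$ if the system
\begin{equation}\label{eq:perc}
\ip{H_i}{x}\ge\kappa\quad(1\le i\le m),\qquad |x|=1,
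\end{equation}
has a solution. Throughout, patterns have Euclidean norm $\sqrt n$, as $\pm1$ patterns do. The classical question is how large $\alpha=m/n$ can be when the patterns are independent and random. Stojnic \cite{Sto13} studied it for $\kappa<0$, where (\ref{eq:perc}) is not a convex problem. He suggested that the negative case has a more combinatorial character than the positive one, and named correlated patterns as a further direction.

We allow arbitrary correlations. Let $m_n(\kappa)$ be the largest $m$ such that \emph{every} family of $m$ patterns can be stored. For $\kappa>0$ two opposite patterns already cannot be stored, and $m_n(0)=n$. So the question is of interest only for negative thresholds. For $-1<\kappa<0$ put
\begin{equation}\label{eq:alpha}
\alpha_*(\kappa)=1+\frac{2p+1-\kappa^{-2}}{p(p+1)},\qquad p=\lfloor\kappa^{-2}\rfloor .
\end{equation}
Our main result (Theorems \ref{thm:main} and \ref{thm:cap}) is that there is an absolute constant $\kappa_0>0$ such that
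$$m_n(\kappa)=\lfloor\alpha_*(\kappa)n\rfloor\qquad\text{for all $n$ and all }-\kappa_0\le\kappa<0 .$$
The integer part in (\ref{eq:alpha}) has a combinatorial origin. The hardest families of patterns split into mutually orthogonal regular simplices, whose dimensions must be integers. The result is equivalent to the optimality of certain coverings of the sphere, conjectured by B\"or\"oczky and Wintsche \cite{BW}. Our $\kappa_0$ is effective but very small. For the other thresholds in $(-1,0)$ we obtain upper and lower bounds on the capacity that differ by less than $0.09$.

Section \ref{sec:known} recalls what is known. Section \ref{sec:neg} constructs random solutions with prescribed covariance and derives a first bound. Section \ref{sec:lift} lifts this bound to the exact value when $|\kappa|$ is small. Section \ref{sec:conc} discusses what remains open.

\section{Known results}\label{sec:known}

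For random patterns and $\kappa\ge0$ the capacity is given by Gardner's formula \cite{Gar,ST}. For $\kappa<0$ that formula is an upper bound, and \cite{Sto13} gives a refined bound which is numerically smaller once $\kappa\le-0.63$. Later work includes the replica prediction \cite{FPSUZ}, the asymptotics as $\kappa\to-\infty$ \cite{MZZ}, and a variational formula for the free energy \cite{OAI}. None of these results applies to arbitrary patterns.

As in \cite{MZZ}, we rewrite (\ref{eq:perc}) in terms of the radius of a polyhedron. Put $u_i=-H_i/\sqrt n$ and
$$\cK=\{x\in\R^n:\ip{u_i}{x}\le1,\ 1\le i\le m\},\qquad R=\sup_{x\in\cK}|x|,\qquad k=m-n .$$
For $\kappa<0$,
\begin{equation}\label{eq:equiv}
\text{(\ref{eq:perc}) is feasible}\iff R^2\ge n/\kappa^2 .
\end{equation}
Also, the caps of angular radius $\varphi<\pi/2$ centered at the $u_i$ cover $S^{n-1}$ exactly when $R\le1/\cos\varphi$. Minimizing $R$ is thus the problem of covering the sphere optimally by $m$ equal caps.

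If $k\le0$ then $R=\infty$. For $1\le k\le n$ call the $u_i$ \emph{balanced} if they are the vertices of $k$ regular simplices, centered at the origin, that lie in mutually orthogonal subspaces of dimensions $\lfloor n/k\rfloor$ or $\lceil n/k\rceil$. A regular $d$-simplex of inradius $1$ has circumradius $d$. So in a balanced configuration $R^2$ is the sum of the squared dimensions, which equals
$$F(n,k)=(2q+1)n-q(q+1)k,\qquad q=\lfloor n/k\rfloor .$$
B\"or\"oczky and Wintsche \cite{BW} conjectured that $R^2\ge F(n,k)$ whenever $1\le k\le n$.

\begin{theorem}[\cite{BW,Tik,Iva}]
Let $u_1,\dots,u_{n+k}$ be unit vectors in $\R^n$, with $1\le k\le n$. If $k\le2$ \cite{BW} or $k=n$ \cite{Iva}, then $R^2\ge F(n,k)$. In general $R^2\ge c\,n^2/k$ for an absolute constant $c>0$ \cite{Tik}, and $R\ge\sqrt m\,\log(m/k)$ \cite{Iva}.
\end{theorem}

Three comments are in order.

1) Before Ivanov's theorem \cite{Iva}, the case $k=n$ was known for $n\le4$ \cite{DLMZ} and for antipodal configurations \cite{Bor}.

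2) A fixed threshold corresponds to $k$ proportional to $n$. Exact results for $k=o(n)$ therefore do not give the capacity at any fixed $\kappa<0$. This is why no estimate in Section \ref{sec:lift} may lose a factor that grows with the dimension.

3) We borrow several tools. The normalization in Lemma \ref{lem:mom} is Lewis's position \cite{Lew}, applied to the Gale transform of the $u_i$. That lemma is a one-sided relative of a theorem of Ball and Prodromou \cite{BP} on sections of the cube, which Ivanov and Nasz\'odi \cite{IN} applied to the symmetric covering problem. The process in Section \ref{sec:diff} is modeled on the Wright--Fisher diffusion.

\section{Negative $\kappa$ and arbitrary patterns}\label{sec:neg}

For matrices, $\|\cdot\|$ is the Frobenius norm, $\ip{\cdot}{\cdot}$ is the trace inner product and $\circ$ is the entrywise product. We use freely that the entrywise product of positive semidefinite matrices is positive semidefinite. The letter $C$ denotes absolute constants, and $a\lesssim b$ means $a\le Cb$.

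\subsection{A criterion for complete positivity}

A matrix is \emph{completely positive} if it is a finite sum of matrices $ww^T$ with $w\ge0$ entrywise. A symmetric matrix $A$ is \emph{copositive} if $w^TAw\ge0$ for all $w\ge0$. These two classes are closed convex cones, dual to each other \cite{HN}.

\begin{theorem}\label{thm:cp}
Let $V,M\succeq0$ be $m\times m$ matrices such that $V+M$ is diagonal, and let $s_i=\sqrt{M_{ii}}$. Then $V+ss^T$ is completely positive.
\end{theorem}

\begin{proof}
Call such pairs $(V,M)$ admissible. They form a closed convex cone. By duality it suffices to show that
$$f(V,M)=\ip AV+\beta\, s^TAs\ge0$$
for all copositive $A$ and all $\beta>1$. Suppose instead that the minimum of $f$ over admissible pairs with $\tr(V+\beta M)=1$ is $-\delta<0$. Replace $A$ by $A+\delta I$. Then $w^TAw>0$ for all nonzero $w\ge0$, the function $f$ is nonnegative on the cone, and $f$ vanishes at a nonzero pair $(V,M)$.

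If $M_{ii}=0$, then row $i$ of $V$ vanishes off the diagonal and $f(V,M)\ge A_{ii}V_{ii}$, so $V_{ii}=0$. Delete all such indices. After conjugating $V,M$ by a positive diagonal matrix and $A$ by its inverse, we may assume that $V+M=I$ and $y_i:=\sqrt{M_{ii}}>0$.

\emph{First order conditions.} Put $h_i=\beta(Ay)_i/y_i$ and $J=\beta A-\diag(h)$, so that $Jy=0$. For any admissible pair,
$$f(V',M')=\ell(V',M')+s'^TJs',\qquad \ell(V',M')=\ip A{V'}+\ip{\diag(h)}{M'} .$$
The term $s'^TJs'$ is of second order in $s'-y$. So the linear function $\ell$ vanishes at $(V,M)$ and is nonnegative on the cone.

Split $\diag(h)-A=H_+-H_-$ into its positive and negative parts. Since $M$ minimizes $\ell(I-M',M')=\tr A+\ip{H_+-H_-}{M'}$ over $0\preceq M'\preceq I$, we have $H_+M=0$ and $H_-V=0$. Differentiating $\ell(EVE,EME)$ in the diagonal matrix $E$ at $E=I$ gives $(AV)_{ii}+h_iM_{ii}=0$. As $AV=\diag(h)V-H_+$, this says that $h_i=(H_+)_{ii}$. Hence, on admissible pairs,
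$$\ell(V',M')=\ip{H_-}{V'}+\ip{H_+}{M'} .$$
If $H_+=0$ then $h=0$ and $Ay=0$, which contradicts $y^TAy>0$. So the top eigenvalue $\lambda$ of $H_+$ is positive. Let $\sigma$ be a corresponding unit eigenvector. We have $H_+=VH_+V\preceq\lambda V$, so $h_i\le\lambda V_{ii}<\lambda$ and
\begin{equation}\label{eq:J}
\sigma^TJ\sigma=(\beta-1)\sum_ih_i\sigma_i^2-\beta\lambda<-\lambda .
\end{equation}

\emph{A curve along which $f$ decreases.} Let $\Theta_{ij}=M_{ij}/(y_iy_j)$ and $S=V\circ\Theta=I-M\circ\Theta\succeq0$. Put $g=-2(I+S)^{-1}\sigma$ and $E=\diag(g_i/y_i)$. For small $\epsilon$ define
$$V_\epsilon=V^{1/2}(I+\epsilon V^{1/2}EV^{1/2})^{-1}V^{1/2},\qquad M_\epsilon=(I+\epsilon E)^{-1}-V_\epsilon .$$
This pair is admissible because $I+\epsilon V^{1/2}EV^{1/2}\succeq V^{1/2}(I+\epsilon E)V^{1/2}$. Moreover $\ip{H_-}{V_\epsilon}=0$ and
$$M_\epsilon=M-\epsilon(E-VEV)+\epsilon^2(E^2-VEVEV)+O(\epsilon^3).$$
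The $i$th diagonal entry of $E-VEV$ is $y_i((I+S)g)_i=-2y_i\sigma_i$, so $s_\epsilon=y+\epsilon\sigma+O(\epsilon^2)$. Since $H_+V=H_+$, we have $\ip{H_+}{M_\epsilon}=\epsilon^2\ip{H_+}{EME}+O(\epsilon^3)$, and
$$\ip{H_+}{EME}=g^T(H_+\circ\Theta)g\le\lambda\, g^TSg=\lambda\,\sigma^T4S(I+S)^{-2}\sigma\le\lambda .$$
With (\ref{eq:J}) this gives $f(V_\epsilon,M_\epsilon)<0$ for small $\epsilon\ne0$, a contradiction.
\end{proof}

\begin{lemma}\label{lem:mom}
Let $\theta_1,\dots,\theta_m$ be nonzero vectors spanning $\R^k$, and let $t\in(0,\infty)^m$. There is $N\succ0$ such that
\begin{equation}\label{eq:lewis}
N^{-1}=\sum_i\frac{t_i}{a_i}\theta_i\theta_i^T,\qquad a_i=(\theta_i^TN\theta_i)^{1/2}.
\end{equation}
Fix any such $N$ and put $\hat\Theta_{ij}=\theta_i^TN\theta_j/(a_ia_j)$. If the set $\{\tau\ge0:\sum\tau_i\theta_i=\sum t_i\theta_i\}$ is bounded, then it contains a finitely supported random vector $\tau$ with
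\begin{equation}\label{eq:mom}
\E\tau=t,\qquad \E\tau_i\tau_j=\delta_{ij}\frac{t_i}{a_i}+t_it_j(1-\hat\Theta_{ij}).
\end{equation}
\end{lemma}

\begin{proof}
The function $2\sum t_i(\theta_i^TN\theta_i)^{1/2}-\log\det N$ attains its minimum on $N\succ0$, and (\ref{eq:lewis}) is the stationarity condition.

Let $B$ have columns $\theta_i$, and put $M_{ij}=t_it_j\hat\Theta_{ij}$ and $D=\diag(t_i/a_i)$. By (\ref{eq:lewis}), $D^{-1/2}MD^{-1/2}$ is an orthogonal projection and $B(D-M)=0$. Theorem \ref{thm:cp} gives $D-M+tt^T=\sum_lw_lw_l^T$ with nonzero $w_l\ge0$.

By boundedness, $\ker B$ contains no nonzero nonnegative vector. In particular $b=Bt\ne0$. From $\sum_l(Bw_l)(Bw_l)^T=bb^T$ we get $Bw_l=\mu_lb$ with $\sum\mu_l^2=1$. Each $\mu_l$ is positive, since $w_l-\mu_lt\in\ker B$. Multiplying the decomposition by $B^T$ gives $\sum\mu_lw_l=t$. Now let $\tau=w_l/\mu_l$ with probability $\mu_l^2$.
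\end{proof}

\subsection{A first bound on the storage capacity}\label{sec:first}

From now on we assume that $\cK$ is bounded, since otherwise $R=\infty$. Let $U$ have rows $u_i$, and let $b_1,\dots,b_m\in\R^k$ be the rows of a matrix whose columns are a basis of $\ker U^T$. The slacks $s_i=1-\ip{u_i}x$ identify $\cK$ with $\{s\ge0:\sum s_ib_i=\sum b_i\}$. By boundedness no $b_i$ is zero. Solve (\ref{eq:lewis}) for the $b_i$ with all weights equal to $1$, and write $N^{1/2}b_i=c_i\theta_i$ with $c_i>0$ and $|\theta_i|=1$. With $\Theta_{ij}=\ip{\theta_i}{\theta_j}$ we get
\begin{equation}\label{eq:iso}
\sum_ic_i\theta_i\theta_i^T=I_k,\qquad\sum_ic_i=k,\qquad\sum_jc_j\Theta_{ij}^2=1 .
\end{equation}
The coordinates $t_i=c_i(1-\ip{u_i}x)$ identify $\cK$ with
$$\cT=\Big\{t\ge0:\sum t_i\theta_i=\sum c_i\theta_i\Big\},$$
and the origin with $c$. Put
$$y_i=\sqrt{c_i},\quad Y=\diag(y),\quad P=Y\Theta Y,\quad\Pi=I-P,\quad\Gamma=\Big(\sum_ic_iu_iu_i^T\Big)^{-1},\quad Z=YU\Gamma^{1/2}.$$
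Then $P$ is an orthogonal projection of rank $k$, $Z^TZ=I_n$ and $PZ=0$. So $\Pi=ZZ^T$, and in particular
\begin{equation}\label{eq:rho}
\rho_i:=u_i^T\Gamma u_i=\frac{1-c_i}{c_i},\qquad u_i^T\Gamma u_j=-\Theta_{ij}\quad(i\ne j).
\end{equation}
We will also use the coordinates $z=Y^{-1}(t-c)=-Z\Gamma^{-1/2}x$.

Apply Lemma \ref{lem:mom} with $t=c$ and $N=I$. We call the resulting random point of $\cT$, or of $\cK$, the \emph{central point}. It satisfies
\begin{equation}\label{eq:central}
\E t_i=\E t_i^2=c_i,\qquad\E zz^T=\Pi,\qquad\E xx^T=\Gamma .
\end{equation}

\begin{theorem}\label{thm:first}
Any $n+k$ unit vectors in $\R^n$, $k\ge1$, satisfy $R^2\ge n^2/k$. For all $n$ and all $-1<\kappa<0$,
$$\lfloor(1+\kappa^2)n\rfloor\le m_n(\kappa)\le\lfloor\alpha_*(\kappa)n\rfloor .$$
\end{theorem}

\begin{proof}
By (\ref{eq:central}), $R^2\ge\tr\Gamma\ge n^2/\tr\Gamma^{-1}=n^2/k$. The lower bound on $m_n$ follows from (\ref{eq:equiv}). Next, $F(n,k)$ is the maximum of $(2j+1)n-j(j+1)k$ over integers $j\ge1$. As a function of real $k\in(0,n]$ it is strictly decreasing, and it equals $n/\kappa^2$ at $k=(\alpha_*(\kappa)-1)n<n$. So the balanced configuration of $\lfloor\alpha_*(\kappa)n\rfloor+1$ vectors cannot be stored.
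\end{proof}

\section{Lifting the lower bound when $|\kappa|$ is small}\label{sec:lift}

In this section $q=\lfloor n/k\rfloor\ge8$ and $F=F(n,k)$. For a balanced configuration every $\Theta_{ij}$ is $0$ or $1$. We measure the failure of this property by the \emph{defect}
$$\eta=\sum_{i,j}c_ic_j\Theta_{ij}^2(1-\Theta_{ij})\ge0 .$$
We first show that $\tr\Gamma$ falls short of $F$ by at most $Cq\eta$. We then assume $R^2\le F$, so that no random point of $\cK$ improves on the central point by more than $Cq\eta$. Two attempts to improve on it, one moving to vertices and one restarting from a diffused center, will then give $\eta\lesssim q^{-1/10}\eta$. All error terms are multiples of $\eta$, and this makes the argument independent of the dimension.

Let $W_{ij}=y_iy_j\Theta_{ij}^2$. By (\ref{eq:iso}), for $f\in\R^m$,
$$\cD(f):=(Yf)^T(I-W)(Yf)=\frac12\sum_{i,j}c_ic_j\Theta_{ij}^2(f_i-f_j)^2 .$$
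Thus $0\preceq W\preceq I$. Also $\eta=\tr(W\Pi)$. Put
$$\zeta=\|W\Pi\|^2\le\eta,\qquad v_i=\frac{(P(I-W)P)_{ii}}{c_i}=1-\sum_{j,l}c_jc_l\Theta_{ij}\Theta_{jl}^2\Theta_{il}\in[0,1],$$
so that $\sum c_iv_i=\eta$. Call a pair $(i,j)$ \emph{near} if $\Theta_{ij}\ge0.9$ and \emph{far} otherwise. Let $J_i$ be the set of $j$ near $i$, and let $\gamma_i=\sum_{j\in J_i}c_j$. For $u\in[-1,1]$ we have $|1_{u\ge0.9}-u^2|\le10u^2(1-u)$. With (\ref{eq:iso}) we obtain
\begin{equation}\label{eq:gamma}
0\le\gamma_i\le2,\qquad\sum_ic_i|\gamma_i-1|\le10\eta,\qquad\sum_{\rm far}c_ic_j\Theta_{ij}^2\le10\eta .
\end{equation}
Finally, for $t\in\cT$ put $A(t)=\sum t_i\theta_i\theta_i^T$, $\Delta(t)=A(t)-I$ and $h_i(t)=\theta_i^T\Delta(t)\theta_i$. Then
\begin{equation}\label{eq:forms}
\|\Delta(t)\|^2=z^TWz,\qquad\sum_ic_ih_i(t)^2=z^TW^2z .
\end{equation}

\subsection{Integrality}

Let $r_i$ be the point of $[q,q+1]$ closest to $\rho_i$, and put
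\begin{equation}\label{eq:G}
G=\sum_ic_i|\Gamma u_i-r_iu_i|^2\ \ge\ \sum_ic_i(\rho_i-r_i)^2 .
\end{equation}

\begin{lemma}\label{lem:int}
$\tr\Gamma-F\ge G/2+\cD(r)-Cq\eta$.
\end{lemma}

\begin{proof}
Let $\ell(r,c)=2r(1-c)-cr^2-(2q+1)(1-c)+q(q+1)c$ and $\psi_j=\ell(r_j,c_j)$. Expanding $G$ with (\ref{eq:rho}) and $\sum c_i|\Gamma u_i|^2=\tr\Gamma$ gives $\tr\Gamma-F=G+\sum_j\psi_j$. We have
$$\ell(q,c)=(q+1)c-1,\qquad\ell(q+1,c)=1-(q+2)c,\qquad\ell(\rho_j,c_j)=c_j(\rho_j-q)(\rho_j-q-1).$$
Hence $|\psi_j|\le c_j(\frac14+|\rho_j-r_j|)$. By (\ref{eq:gamma}) and (\ref{eq:G}),
\begin{equation}\label{eq:psi}
\Big|\sum_j\psi_j(1-\gamma_j)\Big|\le G/2+C\eta .
\end{equation}

The cardinality $|J_i|$ is an integer. Put $r_i^*=q$ if $|J_i|\le q+1$, and $r_i^*=q+1$ if $|J_i|\ge q+2$. In both cases $\sum_{j\in J_i}\ell(r_i^*,c_j)\ge-(q+2)|\gamma_i-1|$. Since $r_j$ maximizes the concave quadratic $\ell(\cdot,c_j)$ on $[q,q+1]$, we have $\psi_j\ge\ell(r_i^*,c_j)+c_j(r_j-r_i^*)^2$. Sum this over $j\in J_i$, and then over $i$ with weights $c_i$. Nearness is symmetric, so (\ref{eq:gamma}) gives
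$$\sum_j\psi_j\gamma_j\ge-Cq\eta+\sum_{i,j}c_ic_j\Theta_{ij}^2(r_j-r_i^*)^2 .$$
The minimum of the last sum over all real $r_i^*$ is $(Yr)^T(I-W^2)(Yr)\ge\cD(r)$. Combine this with (\ref{eq:psi}).
\end{proof}

\emph{For Lemmas \ref{lem:vert} and \ref{lem:gain} we assume that $R^2\le F$.} Since $R^2\ge\tr\Gamma$, Lemma \ref{lem:int} then bounds three nonnegative quantities:
\begin{equation}\label{eq:small}
(R^2-\tr\Gamma)+G+\cD(r)\lesssim q\eta .
\end{equation}

The quantity $G$ controls the spectrum of $\Gamma$. Let $B=Z^T\diag(r)Z$, so that $qI\preceq B\preceq(q+1)I$. Then $(\Gamma-B)\Gamma^{-1/2}=Z^TY(U\Gamma-\diag(r)U)$. If $\phi_1,\dots,\phi_n$ is an orthonormal eigenbasis of $\Gamma$ with eigenvalues $\lambda_l$, it follows that
\begin{equation}\label{eq:spec}
\sum_l\frac{|(\lambda_lI-B)\phi_l|^2}{\lambda_l}\le G .
\end{equation}

\subsection{Moving to vertices}

\begin{lemma}\label{lem:vert}
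If $R^2\le F$, then $\sum_ic_i(\gamma_i-1)\le5\zeta+Cq^{-1/3}\eta$.
\end{lemma}

\begin{proof}
Let $\mathcal V\subset\R^n$ be the subspace orthogonal to all $\phi_l$ with $\lambda_l<q^{2/3}$ and to all $u_i$ with $c_i>q^{-2/3}$. Each of these vectors contributes at least $q^{4/3}/4$ to (\ref{eq:spec}) or to the right side of (\ref{eq:G}). So the codimension $d$ of $\mathcal V$ satisfies $d\le8q^{-4/3}G\lesssim q^{-1/3}\eta$. For $w\in\mathcal V$,
\begin{equation}\label{eq:V}
\sum_ic_i^2\ip{u_i}w^2\le q^{-2/3}w^T\Gamma^{-1}w\le q^{-4/3}|w|^2 .
\end{equation}

Let $x$ be the central point. Given $x$, let $x'$ be a random vertex of $\cK\cap(x+\mathcal V)$ with mean $x$. Let $t,t'$ be the corresponding points of $\cT$, and let $S$ be the support of $t'$. At least $n-d$ constraints are tight at $x'$, so $|S|\le k+d$. Also $\E|x'-x|^2\le R^2-\tr\Gamma$. By (\ref{eq:small}) and (\ref{eq:V}), the numbers $\xi_j=\E(t'_j-t_j)^2$ satisfy $\sum\xi_j\lesssim q^{-1/3}\eta$. By (\ref{eq:central}),
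$$0\le\E[(t'_j-1)^21_{j\in S}]=\xi_j-c_j+\Pr(j\in S).$$
These terms sum to at most $d+\sum\xi_j$. Hence also $\sum_j\E[(t_j-1)^21_{j\in S}]\lesssim q^{-1/3}\eta$. Using $c_j\le\xi_j+\Pr(j\in S)$ and Markov's inequality, we get
$$c_j\le\Pr(t_j\ge0.9)+\epsilon_j,\qquad\text{with }\epsilon_j\ge0\text{ and }\sum_j\epsilon_j\lesssim q^{-1/3}\eta .$$

Let $n_i$ be the number of $j\in J_i$ with $t_j\ge0.9$. Then $1+h_i(t)=\sum_jt_j\Theta_{ij}^2\ge0.729\,n_i$. As $n_i$ is an integer, this implies $n_i-1\le5h_i(t)^2$. Therefore $\gamma_i-1\le5\E h_i(t)^2+\sum_{j\in J_i}\epsilon_j$. Sum with weights $c_i$, and use $\gamma_j\le2$ and $\sum c_i\E h_i(t)^2=\tr(W^2\Pi)=\zeta$.
\end{proof}

The next lemma shows which other quantities have to be controlled.

\begin{lemma}\label{lem:alg}
$\eta\lesssim\zeta+\sum_ic_iv_i^2+\big(\sum_ic_i(\gamma_i-1)\big)_+$.
\end{lemma}

\begin{proof}
Let $\omega_i=\sum_jc_j\Theta_{ij}^2(1-\Theta_{ij})^2\le4$ and $\Omega=\sum c_i\omega_i^2\le8\eta$. The squared norm of the $i$th column of
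$$W-P=W\Pi-(I-W)P$$
is $c_i\omega_i$. Let $c_i\zeta_i$ be the squared norm of the $i$th column of $W\Pi$. Since $(I-W)^2\preceq I-W$, we get $\omega_i\le2\zeta_i+2v_i$. Thus $\omega_i^2\le8\zeta_i+2v_i\omega_i$, and
\begin{equation}\label{eq:Omega}
\Omega\le16\zeta+4\sum_ic_iv_i^2 .
\end{equation}
The same decomposition gives
$$\sum_ic_i\omega_i=\zeta+\|(I-W)P\|^2=\zeta+\sum_ic_i\Big|\sum_jc_j\Theta_{ij}^2(\theta_i-\theta_j)\Big|^2 .$$
The far indices contribute a vector of norm at most $200\omega_i$ to the inner sum. For the near ones, let $L_0$ be the symmetric matrix obtained in place of $I-W$ by keeping only near pairs in the formula for $\cD$. Then $0\preceq L_0\preceq I-W\preceq I$, so $L_0^2\preceq L_0$. Applied to each coordinate of the $\theta_i$, this gives
$$\sum_ic_i\Big|\sum_{j\in J_i}c_j\Theta_{ij}^2(\theta_i-\theta_j)\Big|^2\le\sum_{\rm near}c_ic_j\Theta_{ij}^2(1-\Theta_{ij})=:\eta_0\le\eta .$$
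Hence $\sum c_i\omega_i-\eta_0\le\zeta+C\sqrt{\eta\Omega}$. Add $0.6\sum c_i(\gamma_i-1)$ to both sides. The left side becomes $\sum c_ic_jg(\Theta_{ij})$, where
$$g(u)=(1-u)\big(0.6(1+u)-u^3\big)\quad(u\ge0.9),\qquad g(u)=u^2\big((1-u)^2-0.6\big)\quad(u<0.9).$$
On $[-1,1]$ we have $g(u)\ge0.2u^2(1-u)-u^21_{0.1<u<0.9}$. So
\begin{equation}\label{eq:med}
0.2\,\eta\le\zeta+C\sqrt{\eta\Omega}+0.6\sum_ic_i(\gamma_i-1)+\sum_{0.1<\Theta_{ij}<0.9}c_ic_j\Theta_{ij}^2 .
\end{equation}

Suppose that $0.1<\Theta_{ij}<0.9$ and $\omega_j<10^{-7}$. The indices $l$ with $|\theta_l-\theta_j|>0.05$ contribute at most $800^2\omega_j<\frac12$ to $\sum_lc_l\Theta_{jl}^2=1$. The other indices therefore have total weight $\sum c_l\ge\frac12$, and they satisfy $0.05\le\Theta_{il}\le0.95$. This forces $\omega_i\ge10^{-7}$. So every pair in the last sum of (\ref{eq:med}) has an index with $\omega\ge10^{-7}$, and by (\ref{eq:iso}) that sum is $\lesssim\Omega$. The lemma follows from (\ref{eq:Omega}) and (\ref{eq:med}).
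\end{proof}

\subsection{Diffusing the center}\label{sec:diff}

The central point comes with no control of its higher moments. To bound $\zeta$ and $\sum c_iv_i^2$ we use a random point that has such control.

For $t\ge0$ let $L_t$ have rows $\sqrt{t_i}\theta_i$, and let $P_t$ be the projection onto its column space. The matrices $L_tL_t^T$ and $L_t^TL_t=A(t)$ have the same nonzero eigenvalues, so
\begin{equation}\label{eq:Pt}
\|P_t-L_tL_t^T\|\le\|\Delta(t)\| .
\end{equation}
Define $Q(t)_{ij}=\sqrt{t_it_j}(I-P_t)_{ij}$. Equivalently,
$$f^TQ(t)f=\min_{\xi\in\R^k}\sum_it_i(f_i-\ip\xi{\theta_i})^2 .$$
The right side is concave and upper semicontinuous in $t\ge0$. It is also monotone and homogeneous, hence lower semicontinuous. So $Q$ is continuous, and $0\preceq Q(t)\preceq\diag(t)$.

A stochastic differential equation with continuous coefficients of at most linear growth has a global weak solution \cite[Ch.~IV]{IW}. Let $(t^s)_{s\ge0}$ be a solution started at $c$, with no drift and with diffusion matrix $Q(t_+)$. The sum $\sum t_i^s\theta_i$ has zero quadratic variation. A coordinate gains no quadratic variation while it is nonpositive, so it stays nonnegative. Thus $t^s$ is a bounded martingale in $\cT$. By concavity,
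\begin{equation}\label{eq:cov}
\Cov(t^s)=\int_0^s\E Q(t^u)\,du\preceq sQ(c)=sY\Pi Y\preceq s\diag(c).
\end{equation}
In particular, by (\ref{eq:forms}) and the definition of $v_i$,
\begin{equation}\label{eq:upper}
\E\|\Delta(t^s)\|^2\le s\eta,\qquad\E|\Delta(t^s)\theta_i|^2\le sv_i .
\end{equation}
Fix $0<s\le1$ and put
$$\bar t=\frac{c+t^s}2,\qquad\Lambda=\E\sum_ic_i\big(\theta_i^TA(\bar t)^{-1}\theta_i-1\big)^2 .$$

\begin{lemma}\label{lem:diff}
$\zeta+\sum_ic_iv_i^2\lesssim\sqrt s\,\eta+\Lambda/s^2$.
\end{lemma}

\begin{proof}
Write $\Delta=\Delta(t^s)$ and $h_i=h_i(t^s)$.

\emph{Second moments from below.} Let $B_0$ be $\Pi W\Pi$ or $\Pi W^2\Pi$, and let $K=Y^{-1}B_0Y^{-1}$. Then $0\preceq B_0\preceq I$ and $\tr B_0\le\eta$. If $e_i$ is the $i$th coordinate vector, then $|W^{1/2}\Pi e_i|\le|W^{1/2}e_i|+|Pe_i|=2y_i$, so $K_{ii}\le4$. By (\ref{eq:Pt}),
$$\ip K{Q(t)}\ge\sum_it_iK_{ii}-t^T(K\circ\Theta)t-\|\Delta(t)\|\,\big(t^T(K\circ K)t\big)^{1/2}.$$
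Take $t=t^u$ with $u\le s$. The first term has mean $\tr B_0$. At $t=c$ the two quadratic forms equal $\ip{B_0}P=0$ and $\|B_0\|^2\le\eta$. By (\ref{eq:cov}) their means are at most $s\eta$ and $5\eta$. So $\E\ip K{Q(t^u)}\ge\tr B_0-C\sqrt s\,\eta$. Integrating and using (\ref{eq:forms}),
\begin{equation}\label{eq:lower}
\E\|\Delta\|^2\ge s\eta-Cs^{3/2}\eta,\qquad\E\sum_ic_ih_i^2\ge s\zeta-Cs^{3/2}\eta .
\end{equation}

\emph{Fourth moment.} The second derivative of $\tr\Delta^4$ in a symmetric direction $X$ is at most $12\tr(\Delta^2X^2)$. Since $Q(t)\preceq\diag(t)$, we have $\sum_{i,j}Q(t)_{ij}\theta_i\theta_i^T\theta_j\theta_j^T\preceq A(t)$. It\^o's formula gives
$$\frac d{ds}\E\tr\Delta^4\le6\,\E\tr\Delta^2(I+\Delta)\le9s\eta+3\,\E\tr\Delta^4 .$$
By Gronwall's inequality and then Cauchy--Schwarz,
\begin{equation}\label{eq:four}
\E\tr\Delta^4\lesssim s^2\eta,\qquad\E\tr|\Delta|^3\lesssim s^{3/2}\eta .
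\end{equation}

\emph{Expansion.} We have $A(\bar t)=I+\Delta/2\succeq I/2$ and
$$\theta_i^TA(\bar t)^{-1}\theta_i-1=-\frac{h_i}2+\beta_i,\qquad\beta_i=\frac14\theta_i^T\Delta^2(I+\Delta/2)^{-1}\theta_i .$$
By (\ref{eq:iso}), $\sum c_i\beta_i^2\le\frac14\tr\Delta^4$. So (\ref{eq:lower}) and (\ref{eq:four}) give $s\zeta\lesssim\Lambda+s^{3/2}\eta$.

Next, $\E h_i=0$, so $\sum c_i(\E\beta_i)^2\le\Lambda$. Also $\big|4\beta_i-|\Delta\theta_i|^2\big|\le\theta_i^T|\Delta|^3\theta_i$. By (\ref{eq:upper}), (\ref{eq:lower}) and (\ref{eq:four}),
$$\sum_ic_i|sv_i-4\E\beta_i|\le s\eta-\E\|\Delta\|^2+\E\tr|\Delta|^3\lesssim s^{3/2}\eta .$$
Since $0\le v_i\le1$, we get $s\sum c_iv_i^2\le4(\Lambda\sum c_iv_i^2)^{1/2}+Cs^{3/2}\eta$, which completes the proof.
\end{proof}

\subsection{Restarting from the diffused center}

It remains to bound $\Lambda$. We apply Lemma \ref{lem:mom} at $\bar t$ and compare the resulting point with the central point. This requires the following perturbation estimates.

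\begin{lemma}\label{lem:pert}
Let $t\in\cT$ with $t\ge c/2$, let $\Delta=\Delta(t)$, and let $N,a_i,\hat\Theta$ be as in Lemma \ref{lem:mom}. Then $a_i\le2$ and
\begin{gather}
\sum_i\frac{t_i}{a_i}(1-a_i)^2+\sum_it_i\Big|\frac{N\theta_i}{a_i}-\theta_i\Big|^2+\sum_{i,j}t_it_j(\hat\Theta_{ij}-\Theta_{ij})^2\lesssim\|\Delta\|^2,\label{eq:p1}\\
\sum_ic_i\big(\theta_i^TA(t)^{-1}\theta_i-1\big)^2\lesssim\sum_it_i(1-a_i)^2 .\label{eq:p2}
\end{gather}
\end{lemma}

\begin{proof}
Write $A=A(t)\succeq I/2$. If $\mu$ is the top eigenvalue of $N$, then $a_i\le\sqrt\mu$ and (\ref{eq:lewis}) gives $N^{-1}\succeq I/(2\sqrt\mu)$. So $N\preceq4I$ and $a_i\le2$.

Let $X=N^{-1/2}\succeq I/2$. By (\ref{eq:lewis}) and Jensen's inequality,
$$\tr X^2=\sum t_i/a_i\le\ip AX,\qquad k=\sum t_ia_i\ge\ip A{X^{-1}}.$$
Together these give $\tr(X^2-X+X^{-1}-I)\le\ip\Delta{X-X^{-1}}$. For $u\ge\frac12$ we have $u^2-u+u^{-1}-1=\frac u{u+1}(u-u^{-1})^2\ge\frac13(u-u^{-1})^2$. Hence
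$$\sum_i\frac{t_i}{a_i}|(N-I)\theta_i|^2=\|X-X^{-1}\|^2\le9\|\Delta\|^2 .$$
This bounds the first two sums in (\ref{eq:p1}), because
$$|1-a_i|\le|1-a_i^2|\le|(N-I)\theta_i|,\qquad|N\theta_i/a_i-\theta_i|\le|(N-I)\theta_i|+2|1-a_i| .$$

Denote the first sum by $\chi$. Let $V$ have rows $\sqrt{t_i/a_i}\,N^{1/2}\theta_i$. Then $V^TV=I$, and the projection $\hat P=VV^T$ has diagonal entries $t_ia_i$. We pass from the matrix $(\sqrt{t_it_j}\hat\Theta_{ij})$ to $L_tL_t^T=(\sqrt{t_it_j}\Theta_{ij})$ in three steps. First, $\sqrt{t_it_j}\hat\Theta_{ij}=\hat P_{ij}/\sqrt{a_ia_j}$, so the squared distance of this matrix from $\hat P$ is at most
$$\sum_{i,j}\hat P_{ij}^2\big((a_i^{-1}-1)^2+(a_j^{-1}-1)^2\big)=2\chi .$$
Second, $\hat P$ and $P_t$ have rank $k$, and the columns of $\diag(\sqrt a)V$ lie in the range of $P_t$. So
$$\|\hat P-P_t\|^2=2\|(I-P_t)V\|^2\le2\sum_it_ia_i(1-\sqrt{a_i})^2\le8\chi .$$
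The third step is (\ref{eq:Pt}). This proves (\ref{eq:p1}).

Finally, by (\ref{eq:lewis}),
$$A^{-1}-N=A^{-1}(N^{-1}-A)N=A^{-1}L_t^T\diag\Big(\frac{1-a_i}{\sqrt{a_i}}\Big)VN^{1/2}.$$
The matrix $A^{-1/2}L_t^T$ has operator norm $1$. Therefore
$$\sum_ic_i(\theta_i^TA^{-1}\theta_i-a_i^2)^2\le\|A^{-1}-N\|^2\le8\sum_it_i(1-a_i)^2 .$$
Together with $c_i(a_i^2-1)^2\le18t_i(1-a_i)^2$ this gives (\ref{eq:p2}).
\end{proof}

\begin{lemma}\label{lem:gain}
If $R^2\le F$, then $\Lambda\lesssim q^{-1/2}\eta$ for every $0<s\le1$.
\end{lemma}

\begin{proof}
\emph{Step 1: $|x|^2$ is close to a diagonal form.} Let $\Gamma'$ be $\Gamma$ with each eigenvalue $\lambda_l$ replaced by $\min(\lambda_l,2q+2)$, and put $D=Z(\Gamma'-B)Z^T$. For $x\in\cK$,
\begin{equation}\label{eq:Phi}
|x|^2=z^TZ\Gamma Z^Tz\ge z^TZ\Gamma'Z^Tz=(t-c)^T\Phi(t-c),\qquad\Phi=Y^{-1}(\diag(r)+D)Y^{-1}.
\end{equation}
At the central point the right side has mean $\tr\Gamma'$.

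An eigenvalue $\lambda_l>2q+2$ contributes at least $\lambda_l/4$ to (\ref{eq:spec}). It follows that $\tr\Gamma'\ge\tr\Gamma-4G$ and $\|D\|^2\lesssim qG$. The operator norm of $D$ is at most $2q+2$. An index with $1/c_i>2q+4$ contributes at least $1/(4c_i)$ to the right side of (\ref{eq:G}). Treating these indices and the others separately, we get
\begin{equation}\label{eq:D}
\sum_i\frac{(D^2)_{ii}}{c_i}\lesssim q^2G\lesssim q^3\eta .
\end{equation}

Let $w_i=\Phi_{ii}$. Then $w_i\ge0$, since $D\succeq-\Pi\diag(r)\Pi$ and
$$(\Pi\diag(r)\Pi)_{ii}\le r_i(1-2c_i)+(q+1)c_i\le r_i .$$
Moreover $w_i=r_i(r_i+1)+\epsilon_i$, where $\epsilon_i=r_i(\rho_i-r_i)+D_{ii}/c_i$. By (\ref{eq:G}), (\ref{eq:small}) and (\ref{eq:D}),
\begin{equation}\label{eq:w}
\sum_ic_i\epsilon_i^2\lesssim q^3\eta,\qquad\cD(w)\lesssim q^2\cD(r)+\sum_ic_i\epsilon_i^2\lesssim q^3\eta .
\end{equation}

\emph{Step 2: comparison.} For each value of $\bar t$, choose $N$ in (\ref{eq:lewis}) measurably, and average (\ref{eq:Phi}) over the point given by Lemma \ref{lem:mom}. Then average over $\bar t$, which has mean $c$, and subtract the mean at the central point. By (\ref{eq:mom}) and (\ref{eq:small}),
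\begin{equation}\label{eq:three}
Cq\eta\ge R^2-\tr\Gamma'\ge\E\sum_iw_i\Big(\frac{\bar t_i}{a_i}-\bar t_i\Big)+T_1+T_2,
\end{equation}
where
$$T_1=\sum_{i\ne j}\Phi_{ij}\Cov(\bar t)_{ij}(1-\Theta_{ij}),\qquad T_2=\E\sum_{i\ne j}\Phi_{ij}\bar t_i\bar t_j(\Theta_{ij}-\hat\Theta_{ij}).$$

\emph{Step 3: the off-diagonal terms.} Let $t$ be $\bar t$, or $t^u$ with $u\le1$. By (\ref{eq:cov}), $\E t_i^2\le2c_i$, so $\E t_it_j\le2y_iy_j$. By (\ref{eq:D}),
\begin{equation}\label{eq:off}
\E\sum_{i\ne j}t_it_j\Phi_{ij}^2\le2\sum_{i,j}\frac{D_{ij}^2}{y_iy_j}\le2\sum_i\frac{(D^2)_{ii}}{c_i}\lesssim q^3\eta .
\end{equation}
Cauchy--Schwarz, (\ref{eq:p1}) and (\ref{eq:upper}) now give $|T_2|\lesssim q^{3/2}\eta$.

For $i\ne j$ we have $\Cov(\bar t)_{ij}=-\frac14\int_0^s\E\big[\sqrt{t^u_it^u_j}\,(P_{t^u})_{ij}\big]du$. By (\ref{eq:Pt}),
$$\sum_{i,j}(P_t)_{ij}^2(1-\Theta_{ij})^2\le8\|\Delta(t)\|^2+4\sum_{i,j}t_it_j(\Theta_{ij}^2-\Theta_{ij}^3).$$
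The matrix $(\Theta_{ij}^3)$ is positive semidefinite, so for $t=t^u$ the last sum has mean at most $\eta+\E\|\Delta(t^u)\|^2\le2\eta$. Cauchy--Schwarz and (\ref{eq:off}) give $|T_1|\lesssim q^{3/2}\eta$.

\emph{Step 4: the diagonal terms.} Use the identity
$$\frac1{a_i}-1=\frac{(1-a_i)^2}{a_i}-(a_i-1).$$
For the linear part put $H=\sum c_iw_i\theta_i\theta_i^T$ and $g_i=w_i\theta_i-H\theta_i$. By (\ref{eq:iso}),
$$\tr H=\sum c_iw_i,\qquad\sum c_i\ip{\theta_i}{g_i}=0,\qquad\sum c_i|g_i|^2=\cD(w).$$
By (\ref{eq:lewis}), $\sum w_i\bar t_ia_i=\tr H+\sum\bar t_i\ip{N\theta_i/a_i}{g_i}$. Since $\E\bar t=c$, it follows from (\ref{eq:p1}), (\ref{eq:upper}) and (\ref{eq:w}) that
$$\Big|\E\sum_iw_i\bar t_i(a_i-1)\Big|=\Big|\E\sum_i\bar t_i\Big\langle\frac{N\theta_i}{a_i}-\theta_i,\,g_i\Big\rangle\Big|\lesssim\sqrt{\eta\,\cD(w)}\lesssim q^{3/2}\eta .$$
For the quadratic part, $w_i\ge0$, $a_i\le2$ and $|1-a_i|\le1$ give
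$$2\sum_iw_i\bar t_i\frac{(1-a_i)^2}{a_i}\ge q^2\sum_i\bar t_i(1-a_i)^2-\sum_i\bar t_i|\epsilon_i|\,|1-a_i| .$$
The last sum has mean $\lesssim q^{3/2}\eta$, by the same three estimates.

Inserting Steps 3 and 4 into (\ref{eq:three}) yields $q^2\,\E\sum\bar t_i(1-a_i)^2\lesssim q^{3/2}\eta$. Now apply (\ref{eq:p2}).
\end{proof}

\subsection{The exact storage capacity}

The preceding estimates combine as follows.

\begin{theorem}\label{thm:main}
There is an absolute integer constant $q_0$ with the following property. If $k\ge1$ and $n\ge q_0k$, then any $n+k$ unit vectors in $\R^n$ satisfy
$$R^2\ge F(n,k),$$
with equality if and only if they are balanced. Equivalently, the smallest angular radius of $n+k$ equal caps that cover $S^{n-1}$ is $\arccos\big(F(n,k)^{-1/2}\big)$, and the optimal covering is unique up to isometry.
\end{theorem}

\begin{proof}
It suffices to show that $R^2\le F$ forces the configuration to be balanced. Take $s=q^{-1/5}$. Lemmas \ref{lem:vert}, \ref{lem:alg}, \ref{lem:diff} and \ref{lem:gain} give
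$$\eta\lesssim\zeta+\sum_ic_iv_i^2+q^{-1/3}\eta\lesssim\big(\sqrt s+s^{-2}q^{-1/2}+q^{-1/3}\big)\eta\lesssim q^{-1/10}\eta .$$
So $\eta=0$ once $q$ is at least an absolute constant $q_0\ge8$.

Then every $\Theta_{ij}$ is $0$ or $1$. By (\ref{eq:iso}) the $\theta_i$ take $k$ mutually orthogonal values, and the $c_i$ sum to $1$ on each of the $k$ resulting classes. By (\ref{eq:small}), $G=\cD(r)=0$. Hence $\Gamma u_i=r_iu_i$, $\rho_i=r_i$, and $r_i$ is constant on each class. On a class of size $d+1$ this gives $c_i=1/(d+1)$ and $d=r_i\in\{q,q+1\}$. By (\ref{eq:rho}), distinct vectors in this class have inner product $-1/d$, and vectors in different classes are orthogonal. The dimensions $d$ sum to $n$, so the configuration is balanced.
\end{proof}

\begin{theorem}\label{thm:cap}
Let $\kappa_0=q_0^{-1/2}$ and $-\kappa_0\le\kappa<0$. For every $n$, any $\lfloor\alpha_*(\kappa)n\rfloor$ patterns of norm $\sqrt n$ in $\R^n$ can be stored with threshold $\kappa$, and some family with one more pattern cannot.
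\end{theorem}

\begin{proof}
The second claim is part of Theorem \ref{thm:first}. For the first, let $1\le k\le(\alpha_*(\kappa)-1)n$. Then $k\le n/p\le n/q_0$, so Theorem \ref{thm:main} gives $R^2\ge F(n,k)$. As in the proof of Theorem \ref{thm:first}, $F(n,k)\ge n/\kappa^2$. Now use (\ref{eq:equiv}).
\end{proof}

For $-1<\kappa<-\kappa_0$ we have only the bounds of Theorem \ref{thm:first}. They coincide when $\kappa^{-2}$ is an integer, and $\alpha_*(\kappa)-1-\kappa^2$ never exceeds $\frac32-\sqrt2<0.09$. Table \ref{tab} lists them at some of the thresholds tabulated in \cite{Sto13}.

\begin{table}[h]
\caption{Bounds on the worst-case capacity at larger $|\kappa|$}\label{tab}
\vspace{.1in}\centering
\begin{tabular}{||l||c|c|c|c|c||}\hline\hline
$\kappa$ & $-0.5$ & $-0.6$ & $-0.7$ & $-0.8$ & $-0.9$\\ \hline\hline
lower bound $1+\kappa^2$ & $1.250$ & $1.360$ & $1.490$ & $1.640$ & $1.810$\\ \hline
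upper bound $\alpha_*(\kappa)$ & $1.250$ & $1.370$ & $1.493$ & $1.719$ & $1.883$\\ \hline
Gaussian patterns, upper bound of \cite{Sto13} & $4.770$ & $5.779$ & $7.031$ & $8.563$ & $10.448$\\ \hline\hline
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}

We determined the worst-case storage capacity of the spherical perceptron on an interval $[-\kappa_0,0)$ of thresholds. On this interval it is piecewise linear in $\kappa^{-2}$, with a corner whenever $\kappa^{-2}$ crosses an integer. The storage guarantee applies in particular to $\pm1$ patterns. The extremal families need not consist of $\pm1$ vectors, so we do not claim sharpness within that class.

We did not prove the whole conjecture of B\"or\"oczky and Wintsche. Theorems \ref{thm:first} and \ref{thm:main} leave out the pairs with $k<n<q_0k$ and $k\nmid n$. The following example suggests that part of this range is delicate.

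Let $l\ge5$ with $l\equiv2\pmod3$, and let $\mu=(2l-1)/(6l)$. Consider the polytope
$$\Big\{(a,b)\in\R^l\times\R^l:\ a_j\ge0,\ |b_j|\le1-a_j,\ \sum_ja_j=l\mu\Big\}.$$
Put the origin at $a_j=\mu$, $b_j=0$, and use the squared norm $\frac{l-1}{l\mu^2}\sum(a_j-\mu)^2+\frac1{1-2\mu}\sum b_j^2$. Then $n=2l-1$, $k=l+1$, and all $3l$ facets are at distance $1$ from the origin. At every vertex one $a_j$ equals $\frac12$, the others are $0$ or $1$, and $|b_j|=1-a_j$ for all $j$. This gives
$$R^2=F(n,k)+\frac9{4(l+1)}-\frac{12l-15}{4(2l-1)^2},\qquad F(n,k)=4l-5 .$$
The polytope has hexagonal faces, so it is not a product of simplices. Yet its squared radius exceeds the conjectured optimum by only $O(1/n)$. A proof for $k<n<2k$ would have to be asymptotically exact on this family too, which our estimates are not.

\end{document}
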